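# A Short Proof of Asymptotic Normality for the Spatial Proportional Hazards Model with Differential Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial proportional hazards model adds an unknown smooth function of location to the Cox linear predictor. Tedesco and Finazzi estimate it by penalized partial likelihood on a finite element sieve, and their main theorem asserts that the estimated regression coefficients are asymptotically normal. Existing proofs of such results rely on empirical process theory. This paper gives a short proof from second moments and one compact Sobolev embedding, by treating location as a bounded covariate in a Hilbert space. The proof needs no bound on the sieve dimension, which removes an incompatibility among the original rate conditions. We state explicitly a condition on the Riesz representer that the original proof uses tacitly, and show by example that it cannot be deleted.

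## 1 Introduction

The large-sample theory of the proportional hazards (PH) model of Cox (1972) is short when the parameter is finite-dimensional. The score is a martingale, the log partial likelihood is concave, and a Taylor expansion gives the limit law (Andersen and Gill, 1982; Hjort and Pollard, 1993). When the predictor also contains an unknown function, the expansion must hold uniformly over a function class, and the proofs become much longer.

Earlier work on this problem follows two main lines. The first uses entropy bounds and maximal inequalities to obtain a convergence rate and then stochastic equicontinuity of the score. Huang (1999) proves asymptotic normality in this way for splines, and Zhong et al. (2022) do so for neural networks. Both assume a finite follow-up period. Tedesco and Finazzi (2024), henceforth TF, treat a spatial effect approximated by finite elements. They argue by checking thirteen conditions of the general sieve theorems in Chen (2007), which rest on the same machinery.

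The second line uses Hilbert space structure. O'Sullivan (1993) obtains rates for penalized partial likelihood in a range of Sobolev norms, and Underwood et al. (2025) obtain rates for general reproducing kernels. Qu et al. (2016) prove asymptotic normality of the parametric part of a functional Cox model, under finite follow-up and polynomial eigenvalue decay. These analyses depend on spectral information about the kernel.

In this work, we prove the asymptotic normality theorem of TF (their Theorem 3) with neither entropy nor spectral estimates. Their parameter set is bounded in $H^2$, but we work in the weaker norm of $H^{3/2}$. Point evaluation is still continuous in that norm, so second moments show that the score and the error in the observed information are $O_P(n^{-1/2})$. The parameter set is also relatively compact in that norm, which improves $O_P$ to $o_P$ along any consistent sequence. One comparison of objective values then gives the rate, and one first-order inequality gives the limit law. The outside tools are the Sobolev embeddings, the martingale isometry and the ordinary central limit theorem.

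Several ingredients are borrowed. The martingale form of the score is that of Andersen and Gill (1982). Lemma 1 is a self-concordance bound of the kind used by Bach (2010) and, for the Cox model, by Huang et al. (2013). Reading a supremum over a Sobolev ball as a Hilbert norm is classical (see Marcus, 1985), and Marteau-Ferey et al. (2019) combine self-concordance with Hilbert-valued gradients and Hessians. Perturbation along a Riesz representer is standard in sieve theory (Shen, 1997; Chen, 2007). Our contribution is to combine these with the compactness step of Lemma 3, so that nothing else is needed.

Section 2 introduces the model and Section 3 the estimator. Section 4 states the results and compares them with the statement in TF, which requires two corrections. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model

Let $\Omega\subset\mathbb R^2$ be the closure of a bounded open set with Lipschitz boundary. This includes the $C^2$ domains of TF. Given covariates $X\in\mathbb R^b$ and a location $P\in\Omega$, the event time $T$ has hazard

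$$
\lambda(t\mid X,P)=\lambda_0(t)\exp\{X^\top\beta_0+h_0(P)\}. \tag{1}
$$

Write $\Lambda_0(t)=\int_0^t\lambda_0$. For a censoring time $T^c$, put $Y=\min(T,T^c)$ and $\delta=\mathbf 1(T\le T^c)$. The data are $n$ independent copies of $(Y,\delta,X,P)$.

Let $H$ be a closed subspace of $\{h\in H^2(\Omega):\int_\Omega h=0\}$, and let $\mathcal H=\{h\in H:\|h\|_{H^2}<R\}$ for a fixed $R$. In TF, $H$ consists of the centered functions with zero normal derivative on $\partial\Omega$.

**Assumption 1.** *(i) $T$ and $T^c$ are independent given $(X,P)$. (ii) $X$ is bounded. (iii) $\beta_0$ lies in the interior of a compact set $\mathcal B\subset\mathbb R^b$. (iv) $h_0\in\mathcal H$.*

All four conditions belong to the setting of TF. As there, $P$ need not have a density, $\mathcal B$ need not be convex, and follow-up is not truncated.

## 3 Estimation via Penalized Partial Likelihood on a Sieve

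For $\theta=(\beta,h)$, define

$$
\begin{aligned}
L_n(\theta)&=\frac1n\sum_{i=1}^n\delta_i\Big\{X_i^\top\beta+h(P_i)-\log\frac1n\sum_{j:\,Y_j\ge Y_i}e^{X_j^\top\beta+h(P_j)}\Big\},\\
Q_n(\theta)&=L_n(\theta)-\frac{\lambda_n}2\int_\Omega(\Delta h)^2 ,
\end{aligned} \tag{2}
$$

where $\lambda_n\ge0$ may depend on the data. Let $\mathcal H_n$ be a nonrandom, nonempty convex subset of the $H^2$-closure $\overline{\mathcal H}$. The estimator $\hat\theta_n=(\hat\beta_n,\hat h_n)$ is any measurable maximizer of $Q_n$ over $\Theta_n=\mathcal B\times\mathcal H_n$. One exists whenever $\mathcal H_n$ is closed and finite-dimensional.

### 3.1 The Finite Element Sieve

TF use Argyris elements, which are $C^1$ piecewise quintic functions, on a quasi-uniform triangulation of mesh size $\eta_n\to0$. Each triangle has diameter $O(\eta_n)$ and contains a disc whose radius is a fixed multiple of $\eta_n$. The dimension of the space is $K_n\asymp\eta_n^{-2}$. We call its intersection with $\overline{\mathcal H}$ the *Argyris sieve*. TF intersect with $\mathcal H$, which our theorems also allow.

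Their construction includes the approximation property (their equation (4))

$$
\inf_{\tilde h\in\mathcal H_n}\|\tilde h-h\|_\infty=O(\eta_n)\qquad\text{for every }h\in\mathcal H. \tag{3}
$$

When a boundary condition is imposed exactly on a curved boundary, (3) is a real requirement on the spaces, and we regard it as part of the specification of their sieve.

When the mesh covers $\Omega$ and no boundary condition is imposed, (3) is easily checked. The Argyris interpolant $\mathcal I_n$ satisfies (Ciarlet, 1978, Section 6.1)

$$
\|f-\mathcal I_nf\|_\infty\le C\eta_n^5\|f\|_{H^6},\qquad \|f-\mathcal I_nf\|_{H^2}\le C\eta_n^4\|f\|_{H^6}. \tag{4}
$$

Extend $h$ to $H^2(\mathbb R^2)$ and cut off its Fourier transform at frequency $\epsilon/\eta_n$. The resulting $f_n$ satisfies $\|f_n-h\|_\infty=O(\eta_n)$, $\|f_n-h\|_{H^2}\to0$, and eventually $\eta_n^4\|f_n\|_{H^6}\le C\epsilon^4$. For a small fixed $\epsilon$, the centered version of $\mathcal I_nf_n$ therefore lies in $\mathcal H_n$ for large $n$ and gives (3).

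### 3.2 Hilbert Space Representation

We use two standard facts (Grisvard, 1985, Section 1.4): the embedding $H^2(\Omega)\subset H^{3/2}(\Omega)$ is compact, and the embedding $H^{3/2}(\Omega)\subset C^{0,1/2}(\Omega)$ is continuous.

Let $\mathbb W=\mathbb R^b\times H^{3/2}(\Omega)$, a separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. By the second embedding, evaluation at $p$ is represented by some $k_p\in H^{3/2}(\Omega)$, bounded and continuous in $p$. Hence $Z=(X,k_P)$ is a bounded random element of $\mathbb W$, and

$$
X^\top\beta+h(P)=\langle Z,\theta\rangle .
$$

Thus (1) is a linear PH model with covariate $Z$ and parameter $\theta_0=(\beta_0,h_0)$.

Put $w_i(t)=\mathbf 1(Y_i\ge t)e^{\langle Z_i,\theta_0\rangle}$. For a function $F$ of $Z$, define the risk-set averages

$$
\bar F_n(t)=\frac{\sum_jw_j(t)F(Z_j)}{\sum_jw_j(t)},\qquad \bar F(t)=\frac{\mathbb E[w_1(t)F(Z_1)]}{\mathbb E\,w_1(t)},
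$$

with $0/0=0$. Let $m_n(t)$ and $V_n(t)$ be the mean and covariance operator of $Z$ under the first average, and let $m(t)$ and $V(t)$ be those under the second. The score, the observed information and the information are

$$
U_n=\nabla L_n(\theta_0)=\frac1n\sum_i\delta_i\{Z_i-m_n(Y_i)\},\qquad I_n=\frac1n\sum_i\delta_iV_n(Y_i),\qquad I=\mathbb E[\delta V(Y)].
$$

The operators $I_n$ and $I$ are self-adjoint and nonnegative. We write

$$
q_n(u)=\langle I_nu,u\rangle,\qquad q(u)=\langle Iu,u\rangle,\qquad a_n(h)=\inf_{\tilde h\in\mathcal H_n}q(0,\tilde h-h)^{1/2}.
$$

The approximation error $a_n$ is a convex function of $h$, because $\mathcal H_n$ is convex. Since $q(0,h)\le\|h\|_\infty^2$, property (3) gives $a_n(h)=O(\eta_n)$ for every $h\in\mathcal H$.

## 4 Asymptotic Analysis

The limiting covariance in TF is defined through the Riesz representers of the coordinates of $\beta$. We first record the condition that their proof places on these representers.

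**Assumption 2.** *For each $k=1,\dots,b$ there is $v_k=(\omega_k,g_k)\in\mathbb R^b\times H$ such that $\langle Iv_k,(\beta,h)\rangle=\beta_k$ for all $(\beta,h)\in\mathbb R^b\times H$.*

In other words, the efficient information is nonsingular and the least favorable directions belong to $H$. TF do not list this assumption, but they use it in verifying their Condition 4.1. There they take the representer to exist and apply (3) to its functional component, which presupposes that this component is in $H$.

**Theorem 1 (Consistency).** *Under Assumption 1, if $a_n(h_0)\to0$ and $\lambda_n=o_P(1)$, then for a constant $C$*

$$
q(\hat\theta_n-\theta_0)\le C\{a_n(h_0)^2+\lambda_n\}+o_P(n^{-1/2}).
$$

*If Assumption 2 also holds, $|\hat\beta_n-\beta_0|^2$ satisfies a bound of the same form.*

See Appendix A for the proof. The main result follows from it.

**Theorem 2 (Asymptotic Distribution).** *Let Assumptions 1 and 2 hold. Suppose that $\lambda_n=o_P(n^{-1/2})$ and that, for some $\rho>0$,*

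$$
a_n(h_0\pm\rho g_k)=o(n^{-1/4}),\qquad k=1,\dots,b. \tag{5}
$$

*Then*

$$
\sqrt n\,(\hat\beta_n-\beta_0)\Rightarrow\mathcal N(0,\Sigma_\beta),\qquad(\Sigma_\beta)_{kl}=\langle Iv_k,v_l\rangle,
$$

*and $\Sigma_\beta$ is positive definite. In particular, for a sieve satisfying (3), the conclusion holds whenever $\eta_n^2+\lambda_n=o(n^{-1/2})$.*

See Appendix B for the proof.

**The rate conditions.** TF set $\varepsilon_n=\max\{(K_n\log K_n/n)^{1/2},\eta_n,\lambda_n^{1/2}\}$ and require, among other conditions, $\varepsilon_n^2=o(n^{-1/2})$. This implies $\eta_n^2+\lambda_n=o(n^{-1/2})$, so Theorem 2 reaches their conclusion under weaker rate conditions. Some weakening is necessary. Since $K_n\asymp\eta_n^{-2}$,

$$
\varepsilon_n^2\ge\eta_n(K_n\log K_n/n)^{1/2}\asymp(\log K_n/n)^{1/2}, \tag{6}
$$

and no sequence of meshes satisfies the conditions as printed.

Theorem 2 has no upper bound on $K_n$. With $K_n\asymp n^\alpha$ and $\lambda_n=n^{-\gamma}$, $\gamma>1/2$, it applies under (3) for every $\alpha>1/2$. If $h_0$ and the $g_k$ are in $H^6$ and their centered interpolants are in $H$, then (4) gives (5) for every $\alpha>1/10$. This includes the whole range $1/8<\alpha<1/2$ proposed by TF.

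**The representer condition.** The assumptions listed by TF allow $X\equiv1$, in which case $\beta_0$ is not identified. Nonsingular information is therefore needed. The next result shows that it is not enough in their proposed range, so the regularity part of Assumption 2 cannot be deleted either.

**Proposition 1.** *Take the Argyris sieve, with or without the Neumann condition, with $K_n\asymp n^\alpha$, $1/8<\alpha<1/6$, and $\lambda_n=n^{-\gamma}$, $\gamma>1/2$. There is a model with $b=1$ satisfying Assumption 1 in which $h_0$ is $C^\infty$, $P$ has a smooth positive density, and $q(\beta,h)\ge\kappa\beta^2$ for some $\kappa>0$, but $\sqrt n(\hat\beta_n-\beta_0)$ is not bounded in probability.*

See Appendix C for the proof. Theorems 1 and 2 do not depend on it.

**The spatial component.** By (3) and (6), Theorem 1 gives the rate $O_P(\varepsilon_n)$ for $q(\hat\theta_n-\theta_0)^{1/2}$, and for $\hat\beta_n$ under Assumption 2. As an intermediate step, TF also assert this rate for $\|\hat h_n-h_0\|_\infty$. We neither use nor prove that assertion. It cannot hold without conditions on the law of $P$: if $P$ is constant, $h_0$ is absorbed into the baseline hazard.

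## 5 Conclusions

We proved asymptotic normality of the regression coefficients in the spatial PH model by following the finite-dimensional argument in a suitable Hilbert space. The sieve enters only through convexity, boundedness in $H^2$, and the approximation of finitely many functions. The proof allows unbounded follow-up, a data-driven penalty, and an estimator on the boundary of the $H^2$ ball.

The norm constraint, which is part of the estimator in TF's theorem, is used throughout. Removing it, and obtaining uniform rates for the spatial effect, would require further arguments.

# Appendix

Sections A and B prove the two theorems from the three lemmas of Section D. Section C contains the counterexample.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. The set $\mathcal K$ is a fixed ball of $\mathbb R^b\times H^2(\Omega)$, large enough to contain all the increments used below. We write $\hat u=\hat\theta_n-\theta_0$ and

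$$
r_n(u)=|\langle U_n,u\rangle|+\|(I_n-I)u\|.
$$

Note that $|q_n(u)-q(u)|\le Cr_n(u)$ on $\mathcal K$.

## A Proof of Theorem 1

Choose a nonrandom $\theta_n=(\beta_0,h_n)\in\Theta_n$ such that $u_n=\theta_n-\theta_0$ satisfies $q(u_n)\le a_n(h_0)^2+1/n$. The penalty lies between $0$ and $C\lambda_n$ on $\Theta_n$, so $L_n(\hat\theta_n)\ge L_n(\theta_n)-C\lambda_n$. Applying Lemma 1(i) to both sides gives

$$
c\,q_n(\hat u)\le\langle U_n,\hat u-u_n\rangle+Cq_n(u_n)+C\lambda_n,
$$

and hence

$$
q(\hat u)\le C\{q(u_n)+\lambda_n+r_n(\hat u)+r_n(u_n)\}. \tag{7}
$$

By Lemma 2, the last two terms are $O_P(n^{-1/2})$, so $q(\hat u)=o_P(1)$. Since also $q(u_n)\to0$, Lemma 3 shows that both terms are in fact $o_P(n^{-1/2})$. Then (7) is the first claim.

The second claim follows from $|\hat\beta_{nk}-\beta_{0k}|^2=\langle Iv_k,\hat u\rangle^2\le q(v_k)q(\hat u)$. $\square$

## B Proof of Theorem 2

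By convexity of $a_n$, condition (5) remains true when $\rho$ is replaced by any number in $[0,\rho]$. In particular $a_n(h_0)=o(n^{-1/4})$. Theorem 1 and Lemma 3 then show that $q(\hat u)$, $r_n(\hat u)$ and $q_n(\hat u)$ are all $o_P(n^{-1/2})$. Lemma 1(ii) therefore gives

$$
\|\nabla L_n(\hat\theta_n)-(U_n-I\hat u)\|=o_P(n^{-1/2}). \tag{8}
$$

Fix an open ball centered at $\beta_0$ and contained in $\mathcal B$, and decrease $\rho$ so that this ball contains every $\beta_0\pm\rho\omega_k$. By Theorem 1, it contains $\hat\beta_n$ with probability tending to one.

Fix $k$, and let $v$ be either $\rho v_k$ or $-\rho v_k$. By (5), there are nonrandom $e_n$, with zero $\beta$-component, such that $\theta_0+v+e_n\in\Theta_n$ and $q(e_n)=o(n^{-1/2})$. Put $d_n=e_n-\hat u$, so that $q(d_n)=o_P(n^{-1/2})$.

With probability tending to one, the segment from $\hat\theta_n$ to $\theta_0+v+e_n=\hat\theta_n+v+d_n$ lies in $\Theta_n$. The derivative of $Q_n$ at $\hat\theta_n$ along this segment is then nonpositive. The penalty contributes at most $C\lambda_n$ in absolute value to that derivative, because both endpoints are bounded in $H^2$. By (8),

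$$
\langle U_n-I\hat u,\;v+d_n\rangle\le o_P(n^{-1/2}).
$$

The term $d_n$ can be dropped. Indeed, $\langle U_n,d_n\rangle=o_P(n^{-1/2})$ by Lemma 3, and

$$
|\langle I\hat u,d_n\rangle|\le q(\hat u)^{1/2}q(d_n)^{1/2}=o_P(n^{-1/2}).
$$

Using both signs of $v$, and then Lemma 2(ii), we obtain

$$
\hat\beta_{nk}-\beta_{0k}=\langle I\hat u,v_k\rangle=\langle U_n,v_k\rangle+o_P(n^{-1/2})=\frac1n\sum_{i=1}^n\langle\xi_i,v_k\rangle+o_P(n^{-1/2}).
$$

The vectors $(\langle\xi_i,v_k\rangle)_{k\le b}$ are i.i.d. and centered, with covariance $\Sigma_\beta$. The central limit theorem gives the stated limit.

For $x\in\mathbb R^b$, put $v_x=\sum_kx_kv_k$. Then $|x|^4=\langle Iv_x,(x,0)\rangle^2\le(x^\top\Sigma_\beta x)\,q(x,0)$, so $\Sigma_\beta$ is positive definite.

Finally, $h_0\pm\rho g_k\in\mathcal H$ for small $\rho$. Hence (3) and $\eta_n^2=o(n^{-1/2})$ imply (5). $\square$

## C Proof of Proposition 1

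Take $\beta_0=0$, $\mathcal B=[-1,1]$ and baseline hazard $1$. Let $h_0\in\mathcal H$ be smooth, supported in the interior of $\Omega$, and equal to a nonzero multiple of $p_1^6$ on a disc $D$. Its centered interpolant is eventually constant near $\partial\Omega$ and in $\mathcal H_n$. By (4), $a_n(h_0)=O(n^{-5\alpha/2})=o(n^{-1/4})$.

Let $P$ have density proportional to $e^{-h_0}$, and fix $\mu>\max e^{h_0}$. Given $P$, let $T$ and $T^c$ be independent exponential variables with rates $e^{h_0(P)}$ and $\mu-e^{h_0(P)}$. Let $\zeta$ be an independent symmetric random sign, and set $X=g(P)+\zeta$ for a bounded Borel function $g$.

Under the population risk-set average at any time, $P$ is uniform and $\zeta$ is an independent symmetric sign. With $\kappa=\mathbb E\delta>0$, it follows for $h\in H$ that

$$
q(\beta,h)\ge\kappa\beta^2,\qquad\langle I(0,h),(1,0)\rangle=\frac\kappa{|\Omega|}\int_\Omega hg .
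$$

Suppose, for a contradiction, that $\hat\beta_n=O_P(n^{-1/2})$ for every $g$.

Let $\tilde h_n$ maximize $Q_n(0,\cdot)$ over $\mathcal H_n$. It does not depend on $g$. Put

$$
S_n=\partial_\beta L_n(0,\tilde h_n),\qquad A_ng=\sqrt n\int_\Omega(\tilde h_n-h_0)g .
$$

The proof of Theorem 1 applies with $\{0\}$ in place of $\mathcal B$, so (8) also holds for the estimator $(0,\tilde h_n)$. Thus $\sqrt nS_n=-\kappa|\Omega|^{-1}A_ng+O_P(1)$.

For $t\in\mathcal B$,

$$
tS_n-Ct^2\le Q_n(t,\tilde h_n)-Q_n(0,\tilde h_n)\le Q_n(\hat\theta_n)-Q_n(0,\tilde h_n)\le\hat\beta_nS_n .
$$

The first inequality uses boundedness of $X$. The last uses concavity of $Q_n$ and the first-order condition for $\tilde h_n$. Take $t=\operatorname{sign}(S_n)(|\hat\beta_n|+n^{-1/2})$, which lies in $\mathcal B$ with probability tending to one. This gives $S_n=O_P(n^{-1/2})$, so $A_ng=O_P(1)$ for every $g$.

The sets $\{g:\sup_n\mathbb P(|A_ng|>j)\le1/3\}$, $j\ge1$, therefore cover the Banach space of bounded Borel functions. They are closed by Fatou's lemma, so one of them contains a ball by Baire's theorem. Taking differences, we find $J<\infty$ such that

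$$
\mathbb P(|A_ng|>J)\le2/3\qquad\text{for all }n\text{ and all }\|g\|_\infty\le1. \tag{9}
$$

On the unit disc, let $\psi$ be the residual of $p_1^6$ after $L^2$ projection onto the polynomials of degree at most five, normalized so that $\|\psi\|_\infty=1$. In each triangle contained in $D$, place a translated copy of $\psi$ dilated to radius $c\eta_n$. Let $\psi_n$ be the sum of these copies, whose number is of order $\eta_n^{-2}$.

Then $\|\psi_n\|_\infty\le1$, and $\int\tilde h_n\psi_n=0$ because $\tilde h_n$ is piecewise quintic. Each copy contributes the same nonzero multiple of $\eta_n^8$ to $\int h_0\psi_n$. Hence $|A_n\psi_n|$ is nonrandom and of order $\sqrt n\,\eta_n^6\asymp n^{1/2-3\alpha}\to\infty$, contradicting (9). $\square$

## D Lemmas

Assumption 1 holds throughout this section. Operators are measured in the Hilbert–Schmidt norm, which dominates the operator norm.

**Lemma 1.** *For every sample and every $u\in\mathcal K$:*

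*(i) $c\,q_n(u)\le L_n(\theta_0)+\langle U_n,u\rangle-L_n(\theta_0+u)\le Cq_n(u)$;*

*(ii) $\|\nabla L_n(\theta_0+u)-U_n+I_nu\|\le Cq_n(u)$.*

*Proof.* For $\tau\in[0,1]$, let $\mathsf E_{i,\tau}$ denote the average over $\{j:Y_j\ge Y_i\}$ with probabilities proportional to $e^{\langle Z_j,\theta_0+\tau u\rangle}$. Within this average, write $\tilde Z=Z-\mathsf E_{i,\tau}Z$. Differentiating

$$
G(\tau)=\nabla L_n(\theta_0+\tau u)=\frac1n\sum_i\delta_i(Z_i-\mathsf E_{i,\tau}Z)
$$

gives

$$
G'(\tau)=-\frac1n\sum_i\delta_i\,\mathsf E_{i,\tau}[\langle\tilde Z,u\rangle\tilde Z],\qquad G''(\tau)=-\frac1n\sum_i\delta_i\,\mathsf E_{i,\tau}[\langle\tilde Z,u\rangle^2\tilde Z].
$$

Put $\sigma(\tau)=n^{-1}\sum_i\delta_i\mathsf E_{i,\tau}\langle\tilde Z,u\rangle^2$. Then $\langle G'(\tau),u\rangle=-\sigma(\tau)$ and, since $Z$ is bounded, $\|G''(\tau)\|\le C\sigma(\tau)$. Also $G(0)=U_n$, $G'(0)=-I_nu$ and $\sigma(0)=q_n(u)$.

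Because $|\langle Z_j,u\rangle|\le C$, the probabilities at $\tau$ are within constant factors of those at $0$. A variance is the minimum mean squared deviation from a constant, so the variances are within the same factors. Thus $c\,q_n(u)\le\sigma(\tau)\le Cq_n(u)$. Taylor's formula, applied to $\tau\mapsto L_n(\theta_0+\tau u)$ and to $G$, gives (i) and (ii). $\square$

For the remaining lemmas, let $M_i(t)=\delta_i\mathbf 1(Y_i\le t)-\int_0^tw_i\,d\Lambda_0$. Take the filtration generated by the covariates and by the failures and censorings observed so far. Under Assumption 1(i), the $M_i$ are orthogonal square-integrable martingales, and bounded predictable processes $G_i$ satisfy

$$
\mathbb E[\delta_iG_i(Y_i)]=\mathbb E\int G_iw_i\,d\Lambda_0,\qquad
\mathbb E\Big\|\sum_i\int G_i\,dM_i\Big\|^2=\sum_i\mathbb E\int\|G_i\|^2w_i\,d\Lambda_0 \tag{10}
$$

(Fleming and Harrington, 1991, Chapters 1–2). The integrals run over $[0,\infty)$, which is legitimate because $\mathbb E\int w_i\,d\Lambda_0=\mathbb E\delta_i\le1$. The identities extend to $\mathbb W$-valued integrands by expansion in an orthonormal basis. The processes $m_n$ and $V_n$ are bounded, adapted and left-continuous, hence predictable.

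**Lemma 2.** *(i) $\|I_n-I\|=O_P(n^{-1/2})$.*

*(ii) The variables $\xi_i=\int(Z_i-m)\,dM_i$ are i.i.d. and centered, with covariance operator $I$. Moreover, $\|U_n-n^{-1}\sum_i\xi_i\|=o_P(n^{-1/2})$ and $\|U_n\|=O_P(n^{-1/2})$.*

*Proof.* We first show that, for bounded $F$ with values in a separable Hilbert space,

$$
\mathbb E\|\bar F_n(Y_1)-\bar F(Y_1)\|\le Cn^{-1/2}. \tag{11}
$$

Let $\pi(t)=\mathbb P(Y\ge t)$ and $s(t)=\mathbb Ew_1(t)\ge c\,\pi(t)$. Suppressing $t$, we have the identity

$$
s\,(\bar F_n-\bar F)=\frac1n\sum_j\{w_jF(Z_j)-s\bar F\}-\bar F_n\,\frac1n\sum_j(w_j-s).
$$

Condition on the first observation and put $t=Y_1$. In each sum the term $j=1$ is bounded. The other terms are independent and centered, with second moments at most $C\pi(t)$. With $x=n\pi(t)$, the conditional mean of $\|\bar F_n-\bar F\|$ is therefore at most $C(x^{-1}+x^{-1/2})$. It is also at most $C$, and hence at most $Cx^{-1/2}$. For any law of $Y$ we have $\mathbb P\{\pi(Y)\le y\}\le y$, so $\mathbb E[\pi(Y)^{-1/2}]\le2$. This proves (11).

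Applying (11) to $F=Z$ and $F=Z\otimes Z$ gives

$$
\mathbb E\|m_n(Y_1)-m(Y_1)\|+\mathbb E\|V_n(Y_1)-V(Y_1)\|\le Cn^{-1/2}. \tag{12}
$$

For (i), write

$$
I_n-I=\frac1n\sum_i\delta_i\{V_n(Y_i)-V(Y_i)\}+\frac1n\sum_i\{\delta_iV(Y_i)-I\}.
$$

The first average is $O_P(n^{-1/2})$ by (12) and exchangeability. The second has bounded, centered, independent terms, so its second moment is $O(1/n)$.

For (ii), identity (10) gives $\mathbb E\xi_1=0$ and

$$
\mathbb E\langle\xi_1,u\rangle^2=\mathbb E\int\langle Z_1-m,u\rangle^2w_1\,d\Lambda_0=\int\langle Vu,u\rangle s\,d\Lambda_0=q(u). \tag{13}
$$

Since $\sum_iw_i(Z_i-m_n)=0$, the score can be written as

$$
U_n=\frac1n\sum_i\int(Z_i-m_n)\,dM_i. \tag{14}
$$

Thus $n\mathbb E\|U_n\|^2\le C$ by (10). By (10), (12) and boundedness of $m_n-m$,

$$
n\,\mathbb E\Big\|U_n-\frac1n\sum_i\xi_i\Big\|^2=\mathbb E\big[\delta_1\|m_n(Y_1)-m(Y_1)\|^2\big]\le Cn^{-1/2}.\qquad\square
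$$

**Lemma 3.** *If $u_n$ are random elements of $\mathcal K$ with $q(u_n)=o_P(1)$, then $r_n(u_n)=o_P(n^{-1/2})$.*

*Proof.* For fixed $u\in\mathbb W$, equations (10) and (14) give

$$
n\,\mathbb E\langle U_n,u\rangle^2=\mathbb E\,q_n(u)=\mathbb E\int\frac1n\sum_iw_i\langle Z_i-m_n,u\rangle^2\,d\Lambda_0\le q(u).
$$

The inequality follows from (13), because replacing the weighted mean $m_n$ by $m$ can only increase the sum of squares.

Hence $r_n(u)=0$ almost surely for each $u\in\ker I$. Since $r_n$ is a continuous seminorm and $\mathbb W$ is separable, almost surely $r_n$ vanishes on all of $\ker I$. Let $\Pi$ be the orthogonal projection onto $(\ker I)^\perp$. By Lemma 2,

$$
r_n(u_n)=r_n(\Pi u_n)\le(\|U_n\|+\|I_n-I\|)\,\|\Pi u_n\|=O_P(n^{-1/2})\,\|\Pi u_n\|.
$$

The closure of $\mathcal K$ in $\mathbb W$ is compact. For each $\epsilon>0$, the continuous function $q$ is positive on the compact subset of this closure where $\|\Pi u\|\ge\epsilon$, so it is bounded away from zero there. Therefore $q(u_n)=o_P(1)$ implies $\|\Pi u_n\|=o_P(1)$. $\square$
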